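# Optimistic Initial Values Suffice: The Sample Complexity of Greedy Q-learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study ordinary Q-learning that starts from optimistic values and always acts greedily, with no bonus, no delayed updates and no random exploration. We show that this algorithm is PAC-MDP: with suitable step sizes, it is $\epsilon$-optimal on all but $\widetilde O\big(SA/(\epsilon^3(1-\gamma)^5)\big)$ timesteps. We also prove a lower bound that matches in all four parameters up to logarithmic factors. It holds for every initial value and every Robbins–Monro step-size schedule, when the effective horizon is at least polylogarithmic and at most a constant fraction of the number of states. Both proofs treat the initial value as a long-term exploration bonus propagated by $E$-values.

## 1 Introduction

A reinforcement learning (RL) agent learns about an action only by trying it. It must therefore sometimes give up reward to obtain information, and the quality of an exploration method is measured by how often it does so.

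One of the oldest methods is to initialize Q-learning (Watkins & Dayan, 1992) with high values and act greedily (Sutton & Barto, 1998). Untried actions look attractive, and the updates pass this attraction back to the states that lead to them. In deterministic goal-directed problems this is known to take polynomial time (Koenig & Simmons, 1996). In stochastic problems, a few unlucky samples can push the best action below a competitor, and the agent may never try it again. Even-Dar & Mansour (2001) showed that sufficiently large initial values still give convergence to an $\epsilon$-optimal policy, but gave no polynomial bound on the number of mistakes. The model-free algorithms with such bounds all change the update rule, by delaying it or adding a bonus to it. To our knowledge, it has remained open whether the original algorithm is PAC-MDP.

Oh & Iyengar (2018) built a PAC-MDP algorithm around the $E$-values of Choshen et al. (2018). These form a second, reward-free value function that carries missing knowledge across many steps. Our starting point is that optimistically initialized Q-learning already contains such a function, namely the coefficient of its initial value. We use $E$-values, together with a monotone table in the spirit of Delayed Q-learning, as tools of analysis only. This shows that the unmodified algorithm is PAC-MDP and determines its sample complexity under the best possible tuning.

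## 2 Preliminaries

### 2.1 Markov decision processes

We consider an MDP with $S$ states, at most $A$ actions in each state, random rewards in $[0,1]$ and discount factor $\gamma\in[0,1)$. Throughout,
$$H=1/(1-\gamma).$$
For a pair $z=(s,a)$, let $r(z)$ be the mean reward. Let $P_zf$ and $\mathrm{Var}_z f$ be the mean and variance of a function $f$ at the next state. The optimal value functions are $V^*$ and $Q^*$.

An algorithm $\mathfrak A$ generates a single trajectory $s_1,a_1,r_1,s_2,\dots$, and we write $z_t=(s_t,a_t)$. Let $\mathcal F_t$ be the history up to and including $s_t$, and let $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. The value of the algorithm at time $t$ is $V^{\mathfrak A_t}=\mathbb E_t\sum_{k\ge0}\gamma^kr_{t+k}$. We make no mixing or reachability assumption.

### 2.2 Sample Complexity

**Definition 1** (Kakade, 2003). Timestep $t$ is an *$\epsilon$-mistake* if $V^{\mathfrak A_t}<V^*(s_t)-\epsilon$. A *sample complexity bound* is a bound on the total number of $\epsilon$-mistakes that holds with probability at least $1-\delta$, for every MDP of the given size and every initial state.

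An algorithm is PAC-MDP if it has such a bound polynomial in $S,A,H,1/\epsilon$ and $\ln(1/\delta)$. Its parameters may depend on these quantities. The count runs over the whole infinite trajectory, so a sublinear regret bound does not imply this property.

### 2.3 Previous sample complexity results

Delayed Q-learning (Strehl et al., 2006; 2009) and Directed Delayed Q-learning (Oh & Iyengar, 2018) have sample complexity $\widetilde O(SAH^8/\epsilon^4)$. Dong et al. (2020) adapted the bonuses of Jin et al. (2018) and obtained $\widetilde O(SAH^7/\epsilon^2)$. Zhang et al. (2021), who measure mistakes by the value of the current greedy policy, combined bonuses with staged updates. They obtained $\widetilde O(SAH^{5.5}/\epsilon^2)$, and $\widetilde O(SAH^3/\epsilon^2)$ for very small $\epsilon$. The lower bound for arbitrary algorithms is $\Omega(SAH^3/\epsilon^2)$ (Lattimore & Hutter, 2012). Szita & Lőrincz (2008; 2009) proved that optimistic initialization and greediness suffice for an agent that learns a model and plans in it.

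Less is known about the unmodified update. When samples of all pairs are supplied to it, Q-learning needs $\widetilde\Theta(SAH^4/\epsilon^2)$ of them to estimate $Q^*$ (Li et al., 2024). For an agent that explores by itself, Singh et al. (2026) proved regret of roughly $T^{9/10}$ with smoothed $\epsilon$-greedy exploration, under irreducibility assumptions. The closest earlier result on the greedy algorithm is the convergence theorem of Even-Dar & Mansour (2001).

### 2.4 $E$-values

$E$-values start at $1$ and are learned as action values of an MDP with no rewards:
$$E(s_t,a_t)\leftarrow(1-\alpha)E(s_t,a_t)+\alpha\gamma E(s_{t+1},a').$$
Let $a'$ be the maximizing action in the Q-learning target, and use the same step size as Q-learning. Let $q_0$ be the initial Q-value. By linearity,
$$Q_t=Q_t^{0}+q_0E_t,$$
where $Q^0_t$ starts at zero and averages the observed rewards along the same actions. Greedy Q-learning therefore follows a reward estimate plus an $E$-value bonus. This bonus can vanish long before the sampling error does, so it is not a confidence bound.

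### 2.5 Delayed Q-learning

The estimates of Delayed Q-learning only decrease. Its analysis charges mistakes to this movement, of which there is a bounded amount. The estimates of ordinary Q-learning move in both directions forever, and they need not converge to $Q^*$. We recover monotonicity by comparing them with an increasing table that lies below them and that the agent never computes.

## 3 Greedy Q-learning

Algorithm 1 is the textbook algorithm. We write $Q_t$ for its table at the start of timestep $t$, and $V_t(s)=\max_aQ_t(s,a)$. Ties are broken uniformly at random or by a fixed order of the actions.

> **Algorithm 1: Greedy Q-learning**
>
> **Input:** $\gamma$, initial value $q_0$, step sizes $\alpha_1,\alpha_2,\ldots\in(0,1]$
>
> Set $Q(s,a)\leftarrow q_0$ and $n(s,a)\leftarrow0$ for all $(s,a)$.
>
> **for** $t=1,2,3,\dots$ **do**
> 1. In the current state $s$, choose $a\in\arg\max_{a'}Q(s,a')$.
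> 2. Observe $r$ and $s'$, and set $n(s,a)\leftarrow n(s,a)+1$.
> 3. With $\alpha=\alpha_{n(s,a)}$, set $Q(s,a)\leftarrow(1-\alpha)Q(s,a)+\alpha\big(r+\gamma\max_{a'}Q(s',a')\big)$.

### 3.1 Step Sizes

For the upper bound we use
$$q_0=H,\qquad \alpha_n=\frac1{m+n/(2H)},\qquad m=\frac{1024H^3\iota}{\epsilon^2},\qquad \iota=20\ln\frac{4SAH}{\epsilon\delta}.\tag{1}$$
Rescaled linear step sizes with an offset are familiar from the analysis of Q-learning under a fixed behavior policy (Qu & Wierman, 2020). Here the offset controls exploration. Optimal actions may still be abandoned, but the offset keeps the resulting loss below $\epsilon$. The later decay makes the mistakes stop.

### 3.2 Main Theoretical Results

The proofs of both theorems are in the Appendix.

**Theorem 1.** *Let $\epsilon\in(0,1]$ and $\delta\in(0,1)$, and run Algorithm 1 with the parameters (1) on any MDP. With probability at least $1-\delta$, the number of $\epsilon$-mistakes is*
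$$O\left(\frac{SA}{\epsilon^3(1-\gamma)^5}\Big(1+\epsilon\ln\frac1{1-\gamma}\Big)\ln\frac{4SA}{\epsilon\delta(1-\gamma)}\right).$$

**Theorem 2.** *There are absolute constants $C,c>0$ with the following property. Let $A\ge2$, $\epsilon\in(0,1]$ and $C\ln^2(S/\epsilon)\le H\le S/C$. Take any $q_0\in\mathbb R$ and any deterministic step sizes $\alpha_n\in(0,1]$ with $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$. These may depend on $S,A,\gamma,\epsilon$. Then there is an MDP with at most $S$ states and at most $A$ actions per state on which, with probability at least $1/2$, the number of $\epsilon$-mistakes of Algorithm 1 is at least*
$$c\,\frac{SA}{\epsilon^3(1-\gamma)^5}.$$

In this regime, optimally tuned greedy Q-learning thus has sample complexity $\widetilde\Theta(SAH^5/\epsilon^3)$. This is smaller than the bound for Delayed Q-learning by a factor $H^3/\epsilon$. Larger initial values, even exponentially large ones, do not improve it. Comparing Theorem 2 with Dong et al. (2020), for instance at $\epsilon=H^{-3}$, shows that bonuses give a polynomial advantage at high accuracy.

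## 4 Hard Instances

Theorem 2 rests on two families of chain MDPs, which we describe informally here. Let $N$ be the number of updates that the schedule needs to carry a change of value along a chain of length about $H$.

**Slow schedules.** In the first family, a bad action leads with probability about $\epsilon/H$ into one of many corridors with no reward. The Q-values in a corridor are just $q_0$ times its $E$-values, so the corridor looks attractive until it has been traversed about $AN$ times. The agent keeps taking the bad action in the meantime and makes $\Omega(SANH/\epsilon)$ mistakes.

**Fast schedules.** In the second family, each state of a chain offers a noisy optimal action and a deterministic action that is worse by about $\epsilon/H$. If $N$ is much smaller than $H^4/\epsilon^2$, noise makes the agent abandon the optimal action in every state. The losses add up to more than $\epsilon$, and the agent can be made to repeat this mistake arbitrarily often.

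## 5 Conclusion

Optimistic initial values alone make Q-learning PAC-MDP, and its best sample complexity is $\widetilde\Theta(SA/(\epsilon^3(1-\gamma)^5))$ in the regime of Theorem 2. A logarithmic gap remains between the bounds. The lower bound concerns a common initial value and step sizes that depend only on the visit count, so it does not cover data-dependent step sizes.

## Appendix A Analysis

For any step sizes, define
$$\Pi_{i,n}=\prod_{j=i+1}^n(1-\alpha_j),\qquad \Pi_n=\Pi_{0,n},\qquad \alpha_{i,n}=\alpha_i\Pi_{i,n}.$$
After $n$ updates, an entry gives weight $\Pi_n$ to its initial value and weight $\alpha_{i,n}$ to its $i$-th target. These weights sum to one.

### A.1 The upper bound

We borrow the following devices:

- the weights above (Jin et al., 2018);
- the total-variance argument (Lattimore & Hutter, 2012; Azar et al., 2013);
- increasing lower estimates (Sidford et al., 2018) and paired upper and lower estimates (Dann et al., 2019);
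- clipping (Simchowitz & Jamieson, 2019; Zhang et al., 2021).

We also use a standard form of Freedman's (1975) inequality, which follows from $e^x\le1+x+x^2$ for $x\le1$.

**Fact.** *Let $X_1,\dots,X_n$ be martingale differences with $|X_i|\le R$ whose conditional variances sum to at most a constant $V$. If $0<\mu\le1/R$ and $u>0$, then $\Pr(\sum_iX_i>\mu V+u/\mu)\le e^{-u}$.*

Let $\tau_n=m+n/(2H)$ for $n\ge0$, so that $\alpha_n=1/\tau_n$. Let $n_t(z)$ be the number of visits to $z$ before time $t$. Since
$$\tau_{n+1}\Pi_{i,n+1}=(\tau_{n+1}-1)\Pi_{i,n}\le\tau_n\Pi_{i,n},$$
we have
$$\alpha_{i,n}\le\alpha_n,\qquad \sum_{i\le n}\alpha_{i,n}^2\le\alpha_n.\tag{2}$$
All Q-values and all targets lie in $[0,H]$.

We first express the variance through a potential. For $z=(s,a)$ define
$$\Phi(s)=8H^2-2\big(H-V^*(s)\big)^2,\qquad v(z)=\Phi(s)-\gamma P_z\Phi .$$

**Lemma 1.** *We have $0\le\Phi\le8H^2$ and $2\gamma^2\mathrm{Var}_zV^*+4H\le v(z)\le\Phi(s)$ for every $z=(s,a)$.*

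*Proof.* Let $U=H-V^*\in[0,H]$. From $V^*(s)\ge\gamma P_zV^*$ we get $U(s)\le1+\gamma P_zU$, so $U(s)^2\le\gamma^2(P_zU)^2+2H$. Hence
$$\gamma^2\mathrm{Var}_zV^*\le\gamma P_z(U^2)-U(s)^2+2H .$$
Since $v(z)=8H+2\gamma P_z(U^2)-2U(s)^2$, the lower bound on $v$ follows. The other bounds are immediate. ∎

Next we set
$$\lambda=\frac{\epsilon}{64H^2},\qquad\lambda'=\frac\lambda H,\qquad u_n=\frac{\tau_n}m,\qquad\beta_n=\frac{\iota+2\ln u_n}{\tau_n},$$
$$b_n(z)=\min\Big\{\lambda v(z)+\frac{\beta_n}\lambda,\ \lambda'v(z)+\frac{\beta_n}{\lambda'}\Big\},\qquad\theta(s)=3\lambda'\Phi(s).$$
Because $\iota\ge2$, both $\beta_n$ and $b_n(z)$ are nonincreasing in $n$. Also $\beta_0=4\lambda^2H$. Lemma 1 then gives
$$b_0(z)\le2\lambda v(z)\le2\lambda\Phi(s)\le\frac\epsilon4,\qquad 0\le\theta(s)\le\frac{3\epsilon}{8H}.\tag{3}$$

We now define the lower table $L_t$, with $W_t(s)=\max_aL_t(s,a)$. It starts from $L_1(s,a)=Q^*(s,a)-2\lambda\Phi(s)$. If time $t$ is the $n$-th visit to $z=z_t$, then
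$$L_{t+1}(z)=(1-\alpha_n)L_t(z)+\alpha_n\big(r(z)+\gamma P_zW_t-b_n(z)\big),\tag{4}$$
and the other entries are unchanged.

**Lemma 2.** *On every trajectory, for all $t$ and $z$,*
$$Q^*(z)-\tfrac\epsilon4\le L_t(z)\le L_{t+1}(z)\le Q^*(z),\qquad L_t(z)\le r(z)+\gamma P_zW_t-b_{n_t(z)}(z).$$

*Proof.* We have $W_1=V^*-2\lambda\Phi$. By (3),
$$r(z)+\gamma P_zW_1-b_0(z)\ge Q^*(z)-2\lambda\big(\gamma P_z\Phi+v(z)\big)=L_1(z),$$
and $Q^*-\epsilon/4\le L_1\le Q^*$.

Suppose that $L_t\le Q^*$ and that the last inequality of the lemma holds at time $t$. Since $b_n\le b_{n-1}$, the target in (4) is at least $L_t(z_t)$. Since $W_t\le V^*$, it is at most $Q^*(z_t)$. The updated entry lies between its old value and this target. Hence $L_t\le L_{t+1}\le Q^*$ and $W_{t+1}\ge W_t$, and the last inequality persists for every pair. ∎

Define the noise terms
$$\xi_t=r_t+\gamma W_t(s_{t+1})-r(z_t)-\gamma P_{z_t}W_t,\qquad \xi_t'=\xi_t+\gamma\theta(s_{t+1})-\gamma P_{z_t}\theta .$$
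When a pair $z$ is fixed, $t_i$ denotes the time of its $i$-th visit.

**Definition 2.** *Event $G$* is the event that, for every $z$ and every $n\ge1$ with $t_n<\infty$,
$$\sum_{i\le n}\alpha_{i,n}\xi_{t_i}\ge-b_n(z)\qquad\text{and}\qquad\sum_{i\le n}\alpha_{i,n}\xi'_{t_i}\le b_n(z).$$

**Lemma 3.** $\Pr(G^c)\le\delta\epsilon/(256H^2)$.

*Proof.* Condition on $\mathcal F_t$ and $a_t$. By Lemma 2 and (3), each of $\xi_t,\xi_t'$ is the centered version of $\gamma V^*(s_{t+1})$ plus a variable whose range has length at most $2$. Each is therefore bounded by $\gamma H+2\le2H$ in absolute value, and has variance at most $2\gamma^2\mathrm{Var}_{z_t}V^*+2\le v(z_t)$.

Fix $z$ and $n$. The $t_i$ are stopping times, and we set terms with $t_i=\infty$ to zero. By (2), the Fact applies with $R=2H\alpha_n$ and $V=\alpha_nv(z)$. Take $u=\iota+2\ln u_n$, and take $\mu=\lambda/\alpha_n$ or $\mu=\lambda'/\alpha_n$ according to which term attains the minimum in $b_n(z)$. Each of the two inequalities fails with probability at most $e^{-\iota}u_n^{-2}$.

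Since $\sum_{n\ge1}u_n^{-2}\le2Hm$ and $\iota e^{-\iota}\le e^{-\iota/2}$,
$$\Pr(G^c)\le4SAHm\,e^{-\iota}\le\frac{4096\,SAH^4}{\epsilon^2}\Big(\frac{\epsilon\delta}{4SAH}\Big)^{10}\le\frac{\delta\epsilon}{256H^2}.\qquad∎$$

We next bound the distance between the two tables by an $E$-value. Put
$$e_t=Q_t-L_t,\qquad x_t=V_t-W_t,\qquad g_t=W_t(s_t)-L_t(z_t)\ge0 .$$
Thus $g_t$ is the suboptimality of the chosen action according to the lower table. With $(\cdot)_+$ denoting the positive part, let
$$y_t=\big(x_t(s_t)-\theta(s_t)\big)_+,\qquad h_t=\big(g_t-\theta(s_t)\big)_+,\qquad\kappa_n=\Big(\frac{3\beta_n}{\lambda'}-4\lambda'H\Big)_+ .$$
Both $y_t$ and $h_t$ lie in $[0,2H]$. Our $E$-values start from $E_1\equiv2H$. If time $t$ is the $n$-th visit to $z_t$, then
$$E_{t+1}(z_t)=(1-\alpha_n)E_t(z_t)+\alpha_n(\kappa_n+\gamma y_{t+1}),\tag{5}$$
and the other entries are unchanged.

This differs from Section 2.4 in two ways. There is a source term $\kappa_n$, which is eventually zero. Also, $y_{t+1}$ replaces the $E$-value of the next pair. The following lemma shows that $y_{t+1}$ is smaller than that $E$-value by at least $h_{t+1}$, so suboptimal actions use up $E$-value.

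**Lemma 4.** *On $G$, we have $y_t+h_t\le E_t(z_t)$ for all $t$.*

*Proof.* Fix $z=(s,a)$ and let $n=n_t(z)$. Subtracting (4) from the Q-learning update and unrolling gives
$$e_t(z)=\Pi_ne_1(z)+\sum_{i\le n}\alpha_{i,n}\big(\xi_{t_i}+b_i(z)+\gamma x_{t_i}(s_{t_i+1})\big).\tag{6}$$
By (3), $b_0(z)\le e_1(z)\le H+\frac14$.

We first show $e_t\ge0$ by induction on $t$. If it holds at earlier times, then $x_{t_i}\ge0$ in (6). Since $b_i(z)\ge b_n(z)$ for $0\le i\le n$, we get
$$e_t(z)\ge b_n(z)+\sum_{i\le n}\alpha_{i,n}\xi_{t_i}\ge0.$$
In particular $x_t\ge0$ for all $t$.

For an upper bound, note that $\theta(s)-\gamma P_z\theta=3\lambda'v(z)$. So (6) can be rewritten as
$$e_t(z)-\theta(s)=\Pi_n\big(e_1(z)-\theta(s)\big)+\sum_{i\le n}\alpha_{i,n}\Big(\xi'_{t_i}+b_i(z)-3\lambda'v(z)+\gamma(x_{t_i}-\theta)(s_{t_i+1})\Big).$$
On $G$, the noise contributes at most $b_n(z)\le\Pi_nb_0(z)+\sum_i\alpha_{i,n}b_i(z)$.

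The update at time $t_i$ changes $Q$ by at most $\alpha_iH$ and $L$ by at most $\alpha_i/4$. Therefore
$$\gamma(x_{t_i}-\theta)(s_{t_i+1})\le\gamma y_{t_i+1}+2H\alpha_i\le\gamma y_{t_i+1}+\beta_i/\lambda'.$$
Moreover, by the definition of $b_i$ and $v\ge4H$,
$$2b_i(z)-3\lambda'v(z)+\beta_i/\lambda'\le3\beta_i/\lambda'-\lambda'v(z)\le\kappa_i.$$
Together with $e_1(z)+b_0(z)\le2H$, these bounds give
$$e_t(z)-\theta(s)\le2H\Pi_n+\sum_{i\le n}\alpha_{i,n}(\kappa_i+\gamma y_{t_i+1})=E_t(z).$$

Finally, the action $a_t$ is greedy, so $e_t(z_t)=x_t(s_t)+g_t$. For nonnegative numbers $x,g,\theta$ we have $(x-\theta)_++(g-\theta)_+\le(x+g-\theta)_+$. Since $E_t\ge0$, the lemma follows. ∎

**Lemma 5.** *On $G$, we have $\sum_{t\ge1}h_t\le B$, where*
$$B:=4HmSA+2SA\sum_{n\ge1}\kappa_n+4H=O\Big(\frac{SAH^4\iota}{\epsilon^2}(1+\epsilon\ln H)\Big).$$

*Proof.* Let $\Psi_t=\sum_z\tau_{n_t(z)}E_t(z)\ge0$, so that $\Psi_1\le2HmSA$. If time $t$ is the $n$-th visit to $z_t$, multiplying (5) by $\tau_n$ gives
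$$\Psi_{t+1}-\Psi_t=-\Big(1-\frac1{2H}\Big)E_t(z_t)+\kappa_n+\gamma y_{t+1}.$$
Summing over $t\le T$ and applying Lemma 4,
$$\Big(1-\frac1{2H}\Big)\sum_{t\le T}(y_t+h_t)\le2HmSA+SA\sum_n\kappa_n+\gamma\sum_{t\le T}y_t+2H .$$
Since $1-\frac1{2H}\ge\max\{\gamma,\frac12\}$, we obtain $\sum_{t\le T}h_t\le B$.

It remains to bound $\sum_n\kappa_n$. The term $\kappa_n$ is positive only if $\beta_n>\beta_0/(3H^2)$. Because
$$\beta_n\le\beta_0\frac{1+\ln u_n}{u_n}\le\frac{2\beta_0}{\sqrt{u_n}},$$
this forces $u_n<36H^4$. For such $n$ we have $2\ln u_n\le\iota$, so $\kappa_n\le6\iota\alpha_n/\lambda'$. Comparison with an integral shows that these $\alpha_n$ sum to at most $2H\ln(36H^4)$. Hence $\sum_n\kappa_n\le768H^4\iota\ln(36H^4)/\epsilon$. ∎

*Proof of Theorem 1.* By Lemma 2,
$$W_t(s_t)=g_t+L_t(z_t)\le g_t+r(z_t)+\gamma P_{z_t}W_t .$$
Since $W_{t+1}\ge W_t$, this gives $W_t(s_t)\le\mathbb E_t[g_t+r_t+\gamma W_{t+1}(s_{t+1})]$. We iterate, and use $W_t\ge V^*-\epsilon/4$ and $g_t\le3\epsilon/(8H)+h_t$, to get
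$$V^*(s_t)-V^{\mathfrak A_t}\le\frac{5\epsilon}8+\mathbb E_t\sum_{k\ge0}\gamma^kh_{t+k}.\tag{7}$$

Let $\tilde h_t=h_t\mathbf 1\{\sum_{j\le t}h_j\le B\}$. Then $\sum_t\tilde h_t\le B$ always, and $\tilde h_t=h_t$ on $G$ by Lemma 5. Put $Z_t=\mathbb E_t\sum_k\gamma^k\tilde h_{t+k}$. The last term of (7) is at most $Z_t+2H^2\Pr(G^c\mid\mathcal F_t)$.

By Lemma 3 and Doob's maximal inequality, with probability at least $1-\delta/16$ we have $\Pr(G^c\mid\mathcal F_t)\le\epsilon/(16H^2)$ for all $t$. On this event, every $\epsilon$-mistake has $Z_t>\epsilon/4$.

Let $X_t=\tilde h_t+\gamma Z_{t+1}\in[0,2H^2]$, so that $\mathbb E_tX_t=Z_t$. With $\mu=1/(2H^3)$,
$$e^{-\mu X_t}\le1-\mu X_t+\tfrac12\mu^2X_t^2\le1-\mu\Big(1-\frac1{2H}\Big)X_t .$$
Thus $\exp\big(\mu\sum_{t\le T}[(1-\frac1{2H})Z_t-X_t]\big)$ is a nonnegative supermartingale. By the maximal inequality, with probability at least $1-\delta/2$, for all $T$,
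$$\Big(1-\frac1{2H}\Big)\sum_{t\le T}Z_t\le B+\gamma\sum_{t\le T}Z_t+2H^2+2H^3\ln\frac2\delta .$$
As $1-\frac1{2H}-\gamma=\frac1{2H}$, we obtain $\sum_tZ_t=O(HB)$. The number of $\epsilon$-mistakes is therefore $O(HB/\epsilon)$, which is the stated bound. ∎

### A.2 The lower bound

We assume the hypotheses of Theorem 2 with $C$ sufficiently large. In particular, $H$ exceeds any fixed constant that we need, and $H\ge C\ln^2(H/\epsilon)$. Until the final proof we also assume $q_0>3H/4$. All estimates then lie in $[0,\bar q]$, where $\bar q=\max\{q_0,H\}$.

Let $\ell=\lfloor H/6\rfloor$, so that $\gamma^\ell\ge5/6$. Define
$$n_0=\min\{n:q_0\Pi_n\le H/2\},\qquad N=\min\Big\{n:\sum_{n_0<i\le n}\alpha_i\ge\ell/4\Big\}.$$
Both are finite and $n_0\ge1$. Moreover,
$$N\ge\ell/4,\qquad q_0\Pi_N\le\tfrac H2e^{-\ell/4}\le\epsilon/4 .\tag{8}$$

Our MDPs consist of ordinary states with acyclic transitions, a start distribution $\nu$ on these states, and an ordered list of *sinks*. A sink of *nominal value* $w\in[0,H]$ has a single action, which pays $w/H$ and stays in place with probability $1-\eta$. Otherwise it moves to the next sink or, from the last sink, to a state drawn from $\nu$. The agent starts in the first sink. An *episode* runs from a draw of $\nu$ to the next entry into a sink.

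**Lemma 6.** *Fix $K\ge1$ and $\zeta>0$. For all sufficiently small $\eta>0$:*

*(a) every policy started in a sink has value within $\zeta$ of the nominal value;*

*(b) with probability at least $0.99$, the estimate of every sink is within $\zeta$ of its nominal value throughout the first $K$ episodes.*

*Proof.* The error in (a) is at most $\sum_k\gamma^kk\eta\le\eta H^2$.

For (b), a self-transition multiplies the error of the estimate by $1-\alpha_n/H$, and a departure changes the estimate by at most $\alpha_n\bar q$. Choose $n^*$ such that
$$\bar q\prod_{i\le n^*}(1-\alpha_i/H)\le\zeta/2,\qquad K\bar q\sup_{n>n^*}\alpha_n\le\zeta/2 .$$
The agent passes through every sink before the first episode. For small $\eta$, with probability at least $0.99$, each of these stays contains at least $n^*$ self-transitions. Each sink is left at most $K$ times before episode $K$ ends, which proves (b). ∎

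The next lemma gives the cost of a slow schedule.

**Lemma 7.** *There is an MDP of the allowed size on which, with probability at least $0.98$, Algorithm 1 makes $\Omega(SANH/\epsilon)$ $\epsilon$-mistakes.*

*Proof.* **Construction.** There are two sinks, of nominal values $w=H/8$ and $0$. There are $J=\lfloor S/(2\ell)\rfloor$ corridors of $\ell$ states each. Every corridor state has $A$ identical actions, which pay $0$ and move one state forward. The last state of each corridor leads to the sink of value $0$.

Each episode follows a path of $\ell$ single-action states with reward $0$ and reaches a state $o$ with two actions:

- *Safe* pays $0$ and moves to the sink of value $w$.
- *Bold* pays $\epsilon$. With probability $p=8\epsilon/(\gamma w)$ it enters a uniformly random corridor. Otherwise it moves to the sink of value $w$.

There are $J\ell+\ell+3\le S$ states. We apply Lemma 6 with $K=\lfloor JAN/(2p)\rfloor\ge2N$ and a value $\zeta\le\epsilon/4$ specified below, and work on the event in part (b). By part (a),
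$$Q^*(o,\text{safe})-Q^*(o,\text{bold})\ge\gamma pw-\epsilon-2\zeta\ge6\epsilon.\tag{9}$$

**Estimates in a corridor.** Let $X_n$ be a sum of independent Bernoulli variables with means $\alpha_1,\dots,\alpha_n$. For $1\le j\le\ell+1$ define
$$f_n(j)=q_0\,\mathbb E\big[\gamma^{X_n}\mathbf 1\{X_n\le\ell-j\}\big].$$
These are the $E$-values of a corridor, scaled by $q_0$. Indeed, $f_0(j)=q_0$ for $j\le\ell$, $f_n(\ell+1)=0$, and
$$f_n(j)=(1-\alpha_n)f_{n-1}(j)+\alpha_n\gamma f_{n-1}(j+1)\qquad(j\le\ell).$$
Since $f_{n-1}(j+1)\le f_{n-1}(j)$, we have $f_n(j)<f_{n-1}(j)$ unless both vanish. Take $2\zeta$ smaller than all the positive differences $f_{n-1}(j)-f_n(j)$ with $n\le N$.

Group the traversals of a corridor into rounds of $A$. We claim that for $n\le N$:

- before each traversal in round $n$, the estimate $V(j)$ of the $j$-th state is within $\zeta$ of $f_{n-1}(j)$;
- after round $n$, all Q-values at that state are within $\zeta$ of $f_n(j)$.

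We use induction over traversals, noting that state $j$ is updated before state $j+1$. If $f_{n-1}(j)>0$, an action already used in round $n$ has an estimate within $\zeta$ of $f_n(j)$. This is strictly below the estimates of the unused actions, so each action is used exactly once in the round. If $f_{n-1}(j)=0$, then $f_{n-1}(j+1)=f_n(j)=0$, and all estimates at state $j$ stay within $\zeta$ of zero. This proves the claim.

By the definition of $n_0$, we have $q_0\Pr(X_{n_0-1}=0)>H/2$. The variable $X_N-X_{n_0}$ is independent of $X_{n_0-1}$ and has mean at most $\ell/4+1$. By Markov's inequality, it is at most $\ell-2$ with probability at least $1/2$. Hence
$$f_N(1)\ge\frac H2\cdot\frac12\cdot\gamma^\ell\ge\frac{5H}{24}\ge w+\zeta .$$
So the estimate of a corridor's first state is at least $w$ at each of its first $AN$ entries.

**Counting mistakes.** In $K$ episodes, the number of entries into a given corridor is dominated by a binomial variable of mean at most $AN/2$. By the Chernoff bound and (8), some corridor is entered more than $AN$ times with probability at most $Je^{-AN/6}\le0.01$. Exclude this event.

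The initial value and all targets of bold are then at least $\gamma w+\epsilon-\zeta$, and so is its estimate. By (8), after $N$ plays the estimate of safe is at most $\gamma w+\epsilon/4+\zeta$, which is smaller. Thus bold is played in at least $K-N\ge K/2$ episodes.

The estimates at $o$ do not change along the path leading to $o$. In each of these episodes, at each of the $\ell$ path states, the conditional probability of choosing bold is therefore at least $1/2$. By (9), the loss at each path state is at least $\gamma^\ell\cdot3\epsilon>\epsilon$. The number of mistakes is at least $\ell K/2=\Omega(SANH/\epsilon)$. ∎

For fast schedules we need to know that noise pushes an estimate below its mean. Let
$$U_i=\tfrac12\sigma_i+\tfrac{\gamma H}4I_i\sigma_i',\qquad Y_n=q_0\Pi_n+\sum_{i\le n}\alpha_{i,n}U_i,\tag{10}$$
where $\sigma_i,\sigma'_i$ are uniform signs, $I_i$ is Bernoulli with mean $2/H$, and all these variables are independent.

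**Lemma 8.** *If $N\le10^{-10}H^4/\epsilon^2$, then with probability at least $1-1/(100\ell)$ there is an $n\le N$ with $Y_n\le-6\epsilon/\ell$.*

*Proof.* Cut $(n_0,N]$ into consecutive blocks whose step sizes sum to a number in $[1,2]$, discarding any remainder. There are at least $(\ell/4-1)/2\ge H/50$ blocks. At least $H/100$ of them are *short*, meaning that their length is at most $100N/H$. Let $R=\lceil\ln(H^2/\epsilon)\rceil$ and mark every $R$-th short block.

Let $D$ be a marked block with last index $n$. Let $n'$ be the last index of the previous marked block, or $n_0$ if there is none. Then
$$Y_n=\Pi_{n',n}Y_{n'}+T_D,\qquad T_D=\sum_{n'<i\le n}\alpha_{i,n}U_i .$$
Since $Y_{n'}\le H$ and $\Pi_{n',n}\le e^{-R}$, the first term is at most $\epsilon/H$. As $\ell\ge H/7$, it suffices that $T_D\le-50\epsilon/H$ for some marked block. The variables $T_D$ are independent.

Write $a_i=\alpha_{i,n}$ for $i\in D$, so that $\sum_Da_i\ge1-e^{-1}\ge\frac12$. Given all the $I_i$, the variable $T_D$ is a weighted sum of independent signs, with variance
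$$\Sigma^2\ge\frac14\sum_Da_i^2+\frac{H^2}{32}\sum_Da_i^2I_i .$$
We show that $\Sigma\ge100\epsilon/H$ with probability at least $0.7$. If $\sum_Da_i^2\ge1/(100H)$, the first term suffices because $H$ is large.

Otherwise, $\sum_Da_iI_i$ has mean at least $1/H$ and variance at most $1/(50H^2)$. By Chebyshev's inequality, it is at least $1/(2H)$ with probability at least $0.92$. By Markov's inequality, $\sum_DI_i\le1000N/H^2$ with probability at least $0.8$. When both hold, the Cauchy–Schwarz inequality gives $\sum_Da_i^2I_i\ge1/(4000N)$. Then
$$\Sigma^2\ge\frac{H^2}{128000N}\ge\frac{10^4\epsilon^2}{H^2}.$$

A weighted sum of independent signs is symmetric and has fourth moment at most $3\Sigma^4$. By the Paley–Zygmund inequality, it is at most $-\Sigma/2$ with probability at least $3/32$. Each marked block therefore succeeds with probability at least $0.7\cdot\frac3{32}\ge\frac1{16}$. All of them fail with probability at most $(15/16)^{\lfloor H/(100R)\rfloor}$. This is at most $1/(100\ell)$ because $H\ge C\ln^2(H/\epsilon)$. ∎

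**Lemma 9.** *Suppose $N\le10^{-10}H^4/\epsilon^2$. For every integer $M$, there is an MDP of the allowed size on which, with probability at least $0.96$, Algorithm 1 makes at least $M$ $\epsilon$-mistakes.*

*Proof.* **Construction.** The ordinary states are $1,\dots,\ell$, and state $\ell+1$ is a sink of nominal value $w_{\ell+1}=H/2$. For a number $\Delta\in[4\epsilon/\ell,5\epsilon/\ell]$ chosen below, define
$$w_j=\tfrac12-\Delta+\gamma w_{j+1}\in[H/2-5\epsilon,\,H/2].$$
State $j\le\ell$ has two actions:

- *Safe* pays $\frac12-\Delta$ and moves to $j+1$.
- *Risky* pays a fair Bernoulli reward. Independently of the reward, it moves to $j+1$ with probability $1-2/H$, and with probability $1/H$ each to two sinks of nominal values $w_{j+1}\pm H/4$.

There are $3\ell+1\le S$ states. If the sinks had exactly their nominal values, always playing safe from state $1$ would have value $w_1$. Always playing risky would have value
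$$w_1+\Delta\sum_{k<\ell}\big(\gamma(1-2/H)\big)^k\ge w_1+\Delta\ell/2\ge w_1+2\epsilon .\tag{11}$$

**Nominal estimates.** Draw the successive outcomes of each risky action in advance. At state $j$ they define variables $U_{j,i}$ distributed as in (10). If the estimate of state $j+1$ were always $w_{j+1}$ and the sink estimates were nominal, the estimate of risky after $n$ plays would be $w_j+\rho_{j,n}$, where
$$\rho_{j,n}=\Pi_n(q_0-w_j)+(1-\Pi_n)\Delta+\sum_{i\le n}\alpha_{i,n}U_{j,i}.$$
For fixed outcomes, $\rho_{j,n}$ is strictly increasing in $\Delta$. Only finitely many outcomes are possible for $j\le\ell$ and $n\le N$. We can therefore fix $\Delta$, independently of the outcomes, so that none of the possible values of $\rho_{j,n}$ is zero. Let $\mu>0$ be the smallest of their absolute values.

By Lemma 8 and a union bound, with probability at least $0.99$ every $j$ has a first index $n_j\le N$ with $\rho_{j,n_j}<0$.

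**Remaining parameters.** Put
$$\zeta=\frac{\min\{\mu,\epsilon\}}{4(\ell+1)},\qquad \zeta_j=(\ell+2-j)\zeta\le\mu/4 .$$
Choose $T'$ with $q_0\Pi_{T'}\le\zeta$, and let $T=N+T'$.

Take $\nu(j)\propto\omega^{\ell-j}$. For sufficiently small $\omega>0$, with probability at least $0.99$ the following holds for every $j<\ell$: at least $T$ episodes start at $j+1$ before any episode starts in $\{1,\dots,j\}$. Then choose $K$ so that, with probability at least $0.99$, at least $T+M$ of the first $K$ episodes start at state $1$. Finally choose $\eta$ by Lemma 6. We work on the intersection of these four events, which has probability at least $0.96$, and consider only the first $K$ episodes.

**Every risky action is abandoned.** We show by backward induction on $j$ that, once state $j$ has been visited $T$ times, safe remains its unique greedy action and $|V_t(j)-w_j|\le\zeta_j$.

At every visit to $j$, the estimate of $j+1$ is within $\zeta_{j+1}$ of $w_{j+1}$. For $j=\ell$ this is Lemma 6. For $j<\ell$ it follows from the induction hypothesis and the order of the starts. Consequently:

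- The estimate of risky is at least $w_j+3\mu/4$ after fewer than $n_j$ plays, and at most $w_j-3\mu/4$ after exactly $n_j$ plays.
- The estimate of safe is always at least $w_j-\mu/4$. After $T'$ or more plays, it is within $\zeta_{j+1}+\zeta=\zeta_j$ of $w_j$.

So risky is never played more than $n_j$ times, and safe is played at most $T'$ times before risky reaches that count. After $T$ visits, risky has been played exactly $n_j$ times and safe at least $T'$ times. This completes the induction.

After the first $T$ visits to state $1$, every episode that starts there plays safe throughout, and this is determined at the start of the episode. By (11) and Lemma 6(a), the loss at its first step is at least $2\epsilon-2\zeta>\epsilon$. There are at least $M$ such episodes. ∎

*Proof of Theorem 2.* Suppose first that $q_0\le3H/4$. Take one state with two actions, paying $7/8$ and $1$, and list the worse action first. With probability at least $1/2$, the agent chooses the worse action at time $1$. Its estimate then stays in $(q_0,7H/8]$, while the other estimate stays at $q_0$. The agent plays the worse action forever, and every later timestep has loss $H/8>\epsilon$.

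Now suppose that $q_0>3H/4$. If $N>10^{-10}H^4/\epsilon^2$, Lemma 7 gives $\Omega(SAH^5/\epsilon^3)$ mistakes. Otherwise, apply Lemma 9 with $M=\lceil SAH^5/\epsilon^3\rceil$. ∎
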